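# Order-optimal regularization for systems of ill-posed equations with maximal monotone mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Browder–Tikhonov method for a consistent finite system of equations with arbitrary maximal monotone mappings. In a reflexive Kadec–Klee space which is strictly convex together with its dual, the method converges strongly under a priori parameter choices and under a residual principle. For rates we assume that the duality mapping is uniformly monotone of power $s\ge2$ on bounded sets, and that the solution satisfies a source condition of order $\nu\in(0,1]$, which may involve all the equations jointly. The mappings in that condition are assumed $k$-regular, $k>1$, a property implied by smoothness of order $k$. With a suitable parameter choice the error is then $O(\delta^\gamma)$, where
$$\gamma=\min\Big\{\frac{\nu}{2s-2+\nu},\ \frac{\nu(k-1)}{(s-1)(2k-1)}\Big\}.$$
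Inverse-strong monotonicity, the tangential cone condition and smallness of the source element are not required. For all $s,\nu,k$, no method has a better worst-case order under these hypotheses.

*Key words:* system of ill-posed equations, maximal monotone mapping, Yosida approximation, residual principle, optimal convergence rate.

## 1. Introduction

An unknown that is observed through several indirect measurements has to be recovered from a system of operator equations with inexact right-hand sides. Such systems are usually ill-posed. One may stack the equations and apply Tikhonov regularization [9], or visit them in turn by a Kaczmarz method [11]. The usual analysis of these methods restricts the nonlinearity, by smallness of a source element or by a tangential cone condition.

For monotone mappings, Browder–Tikhonov regularization [1] is available. Buong [7] adapted it to systems of potential mappings by forming a weighted sum of the equations. Parameter choices and parallel variants were studied in [8] and [2]. Huong, Kim and Thuy [13] treated one monotone hemicontinuous mapping $A_0$ together with $N$ inverse-strongly monotone mappings. They proved strong convergence and justified a residual principle with exponent $p$. Their Theorem 4.4 gives the rate
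$$O\big(\delta^{\min\{(1-p)/(s-1),\ \mu p/s\}}\big),\tag{1.1}$$
where $\mu\in(0,1)$ is a parameter of the method. It assumes the tangential cone condition and an adjoint source condition, both for $A_0$.

More is known about a single equation in a Hilbert space. Hofmann, Kaltenbacher and Resmerita [12] obtained rates up to $O(\delta^{1/3})$ from variational source conditions; see [10] for an extension and [16] for linear mappings. Plato and Hofmann [15] obtained $O(\delta^{1/3})$, also for variational inequalities, from the adjoint source condition. They require inverse-strong monotonicity, a Lipschitz derivative and a small source element.

For systems, the approach of [13] has two structural limitations. First, weighted sums can fail for merely monotone mappings, whatever the nonnegative weights (Example 3.1). Second, the hypotheses behind (1.1) force the solution to be determined by the first equation alone (Remark 4.6). Thus (1.1) says nothing about systems in which the other equations are needed.

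We remove both limitations and determine the optimal rate. Convergence is proved for arbitrary maximal monotone mappings in the spaces used in [13]. Under the uniform monotonicity condition (2.1), a joint source condition of order $\nu$, and $k$-regularity of the mappings occurring in it, we obtain the exponent
$$\gamma=\min\Big\{\frac{\nu}{2s-2+\nu},\ \frac{\nu(k-1)}{(s-1)(2k-1)}\Big\}.\tag{1.2}$$
We then show that no reconstruction method improves on it uniformly under these hypotheses. For $\nu=1$ and $k\ge s$ it equals $1/(2s-1)$, which exceeds the exponent in (1.1) for all $p$ and $\mu$. In a Hilbert space, Lipschitz derivatives and a joint adjoint source condition therefore suffice for $O(\delta^{1/3})$. The proof also removes the factor $\mu$ from (1.1) for the original method of [13].

Several ingredients have precedents. Passing to resolvents is a known device for common zeros of accretive mappings [20], and coupled copies of the unknown appear in [11]. The pairing of residual and error is exploited in [12], and source conditions of interpolation type are studied in [3]. The first step of Lemma 4.4 is an analogue of Zarantonello's inequality for nonexpansive mappings [19].

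Section 2 contains preliminaries and Section 3 the method. Convergence, parameter choice and rates are treated in Section 4, and optimality in Section 5.

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space, $E$ and $E^*$ are strictly convex, and $J:E\to E^*$ is the normalized duality mapping. We call $E$ an **E**-space if, in addition, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

We use the following standard facts about a maximal monotone mapping $A:E\to2^{E^*}$; see [1, 5, 6, 17].

- **(F1)** For $\alpha>0$, $z\in E$ and $f\in E^*$, the inclusion $A(x)+\alpha J(x-z)\ni f$ has exactly one solution.
- **(F2)** If $v_n\in A(x_n)$, $x_n\rightharpoonup x$ and $v_n\to v$, then $v\in A(x)$. Each set $A^{-1}(f)$ is closed and convex.
- **(F3)** The Yosida approximation $x\mapsto J(x-y)$, where $y$ solves $J(x-y)\in A(y)$, is everywhere defined, monotone and demicontinuous.
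- **(F4)** An everywhere defined monotone hemicontinuous mapping is maximal monotone, and so is its sum with $A$.

**Definition 2.1.** The mapping $J$ is *uniformly monotone of power* $s\ge2$ if for each $r>0$ there is $m(r)>0$ such that
$$\langle J(x)-J(y),x-y\rangle\ge m(r)\|x-y\|^s\qquad(\|x\|,\|y\|\le r).\tag{2.1}$$

This is condition (4.2) of [13], restricted to bounded sets. It holds in Hilbert spaces with $s=2$, and in $L^r$ and $\ell^r$, $1<r<\infty$, with $s=\max\{2,r\}$; see [1, 18].

**Definition 2.2.** Let $k>1$. A mapping $A$ is *$k$-regular at $x^0$*, with constants $L,\kappa>0$, if it is defined, single-valued and $L$-Lipschitz on $\{\|x-x^0\|\le2\kappa\}$, Fréchet differentiable at $x^0$, and
$$\|A'(x^0)h\|\le L\Big(\max_{0\le t\le1}\|A(x^0+th)-A(x^0)\|+\|h\|^k\Big)\qquad(\|h\|\le\kappa).\tag{2.2}$$

Put $l=\lceil k\rceil-1$. We call $A$ *smooth of order $k$* on a ball if it has $l$ bounded Fréchet derivatives there and $A^{(l)}$ is Hölder continuous with exponent $k-l$. Order $2$ means a Lipschitz derivative.

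**Lemma 2.3.** (1) *If $A$ is smooth of order $k$ on a ball centred at $x^0$, then it is $k$-regular at $x^0$. The constants depend only on $k$, the radius and the smoothness bounds.*

(2) *If $A$ is continuously differentiable near $x^0$ and, for some $\tau>0$ and all $y$ near $x^0$,*
$$\|A(y)-A(x^0)-A'(x^0)(y-x^0)\|\le\tau\|A(y)-A(x^0)\|,\tag{2.3}$$
*then $A$ is $k$-regular at $x^0$ for every $k>1$.*

*Proof.* In both cases $A$ is Lipschitz near $x^0$. For (1), let $P(t)=\sum_{j=1}^l t^jA^{(j)}(x^0)h^j/j!$. Taylor's formula gives $\|A(x^0+th)-A(x^0)-P(t)\|\le c\|h\|^k$ on $[0,1]$. Markov's inequality, applied to the scalar polynomials $\langle P(t),g\rangle$ with $\|g\|=1$, gives $\|P'(0)\|\le2l^2\max_{[0,1]}\|P\|$. Since $P'(0)=A'(x^0)h$, we obtain (2.2).

For (2), the triangle inequality gives $\|A'(x^0)h\|\le(1+\tau)\|A(x^0+h)-A(x^0)\|$. ∎

Condition (2.3) is the tangential cone condition in the form used in the proof of [13, Theorem 4.4]. Formula (4.1) of that paper is printed with an adjoint on the derivative.

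## 3. Problem and method

Let $A_0,\dots,A_N:E\to2^{E^*}$ be maximal monotone, and consider the system
$$A_i(x)\ni f_i,\qquad i=0,\dots,N.\tag{3.1}$$
Its solution set $S$ is assumed nonempty. The available data satisfy
$$\|f_i^\delta-f_i\|\le\delta,\qquad i=0,\dots,N.\tag{3.2}$$
Fix $x^+\in E$. By (F2), $S$ has a unique point $x^0$ nearest to $x^+$. We write $d=\|x^0-x^+\|$, fix a bound $M\ge d$, and put $M_1=M+3N+2$.

The method of [13], for single-valued mappings, is
$$A_0(x)+\alpha^\mu\sum_{i=1}^N(A_i(x)-f_i^\delta)+\alpha J(x-x^+)=f_0^\delta.\tag{3.3}$$
Monotonicity alone does not make it converge.

**Example 3.1.** In Euclidean $\mathbb R^3$ let $A_0x=e_1\times x$, $A_1x=e_2\times x$, $f_0=f_1=0$ and $x^+=e_1+e_2$. Both mappings are monotone and $S=\{0\}$. Suppose that
$$w_0A_0x+w_1A_1x+\alpha(x-x^+)=0,$$
with $\alpha>0$ and weights $w_0,w_1\ge0$, not both zero. Pairing with $w=w_0e_1+w_1e_2$ gives $\langle x,w\rangle=w_0+w_1\ge\|w\|$. Hence $\|x\|\ge1$ for every choice of the parameters.

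We replace the last $N$ residuals by their Yosida approximations with the fixed index $1$:
$$Y_i^\delta(x)=J(x-y_i),\qquad\text{where}\quad A_i(y_i)+J(y_i-x)\ni f_i^\delta.\tag{3.4}$$
The regularized solution $x_\alpha^\delta$ is defined by
$$A_0(x)+\sum_{i=1}^NY_i^\delta(x)+\alpha J(x-x^+)\ni f_0^\delta.\tag{3.5}$$
The $N$ problems in (3.4) are independent of one another, and no derivatives are used.

**Lemma 3.2.** *For every $\alpha>0$, problem (3.5) has exactly one solution.*

*Proof.* By (F3) and (F4), $A_0+\sum_iY_i^\delta$ is maximal monotone. Apply (F1). ∎

For $x=x_\alpha^\delta$, let $y_0=x$ and let $y_1,\dots,y_N$ be given by (3.4). Define
$$v_0=f_0^\delta-\sum_{i=1}^NJ(x-y_i)-\alpha J(x-x^+),\qquad v_i=f_i^\delta+J(x-y_i)\quad(i\ge1).$$
Then $v_i\in A_i(y_i)$ for all $i$. Put
$$r_i=v_i-f_i,\qquad\varepsilon_i=\langle r_i,y_i-x^0\rangle\ge0,\qquad W=\sum_{i=0}^N\varepsilon_i+\frac12\sum_{i=1}^N\|x-y_i\|^2 .$$

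**Lemma 3.3.** *For $0<\alpha\le1$ and $\delta\ge0$,*
$$W+\alpha\langle J(x-x^+),x-x^0\rangle\le(N+1)\delta\|x-x^0\|+\tfrac N2\delta^2,\tag{3.6}$$
$$\|x-x^+\|\le d+(3N+2)\delta/\alpha.\tag{3.7}$$
*If also $\delta\le\alpha$, then, with $C=C(N,M)$,*
$$\|x-x^+\|\le M_1,\qquad W\le3M_1^2\alpha,\qquad\|r_i\|+\|x-y_i\|\le C(\sqrt W+\alpha).\tag{3.8}$$

*Proof.* The definition of the $v_i$ gives
$$\sum_{i=0}^N\langle v_i-f_i^\delta,y_i-x^0\rangle=-\sum_{i=1}^N\|x-y_i\|^2-\alpha\langle J(x-x^+),x-x^0\rangle .$$
By (3.2),
$$\sum_{i=0}^N\langle f_i^\delta-f_i,y_i-x^0\rangle\le(N+1)\delta\|x-x^0\|+\frac12\sum_{i=1}^N\big(\delta^2+\|x-y_i\|^2\big).$$
Adding these relations proves (3.6).

Let $X=\|x-x^+\|$. Then $\langle J(x-x^+),x-x^0\rangle\ge X^2-Xd$ and $\|x-x^0\|\le X+d$. If $X\ge d$, (3.6) yields
$$X^2\le\big(d+2(N+1)\delta/\alpha\big)X+(N\delta/\alpha)^2,$$
and (3.7) follows.

If $\delta\le\alpha$, then $X\le M_1$, and (3.6) gives
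$$W\le\alpha\big(M_1^2+2(N+1)M_1+N/2\big)\le3M_1^2\alpha.$$
Finally, $\|x-y_i\|\le\sqrt{2W}$ and $\|r_i\|\le\delta+\sum_{j=1}^N\|x-y_j\|+\alpha X$. ∎

## 4. Convergence, choice of the regularization parameter and rates

This section establishes:

1. strong convergence when $\alpha\to0$ and $\delta/\alpha\to0$;
2. solvability of, and convergence under, the residual principle of [13],
$$\rho(\alpha):=\alpha\|x_\alpha^\delta-x^+\|=K\delta^p;\tag{4.1}$$
3. the rate (1.2) under regularity and source conditions, also for a parameter choice that does not use $k$ or $\nu$.

**Theorem 4.1.** *Let $E$ be an **E**-space. If $\alpha\to0$ and $\delta/\alpha\to0$, then $x_\alpha^\delta\to x^0$.*

*Proof.* Consider any sequence of such parameters and data. By (3.8), $x=x_\alpha^\delta$ stays bounded, $r_i\to0$ and $x-y_i\to0$. Let $\bar x$ be a weak subsequential limit of $x$. It is also the weak limit of each $y_i$ along that subsequence, so $\bar x\in S$ by (F2). By (3.7), $\limsup\|x-x^+\|\le d$. Hence $\bar x=x^0$ and $\|x-x^+\|\to d$. The **E**-property gives strong convergence. ∎

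**Lemma 4.2.** *The function $\rho$ is continuous and nondecreasing on $(0,\infty)$.*

*Proof.* Let $\alpha<\alpha'$, and let $X,X'$ be the distances of $x_\alpha^\delta,x_{\alpha'}^\delta$ from $x^+$. Monotonicity of $A_0+\sum_iY_i^\delta$ gives
$$0\ge\langle\alpha J(x_\alpha^\delta-x^+)-\alpha'J(x_{\alpha'}^\delta-x^+),\,x_\alpha^\delta-x_{\alpha'}^\delta\rangle\ge(\alpha X-\alpha'X')(X-X').$$
Thus $X'\le X\le\alpha'X'/\alpha$, that is, $(\alpha/\alpha')\rho(\alpha')\le\rho(\alpha)\le\rho(\alpha')$. ∎

**Theorem 4.3.** *Let $E$ be an **E**-space, $x^+\notin S$, $K>0$ and $0<p<1$. For small $\delta>0$, equation (4.1) has a solution, and every solution $\alpha(\delta)$ satisfies*
$$\frac{K\delta^p}{2d}<\alpha(\delta)<\frac{2K\delta^p}{d}.\tag{4.2}$$
*Consequently $x^\delta_{\alpha(\delta)}\to x^0$ as $\delta\to0$.*

*Proof.* Let $\alpha_-$ and $\alpha_+$ be the two bounds in (4.2). By Theorem 4.1, $\|x^\delta_{\alpha_\pm}-x^0\|<d/2$ for small $\delta$. Hence $\rho(\alpha_-)<K\delta^p<\rho(\alpha_+)$. Apply Lemma 4.2 and then Theorem 4.1. ∎

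The next lemma replaces the tangential cone condition. It rests on the fact that a Lipschitz monotone mapping is almost affine along a segment on which the monotonicity inequality is almost an equality.

**Lemma 4.4.** *Let $A$ be monotone and $k$-regular at $x^0$, and put $\theta=(k-1)/(2k-1)$. Suppose that $A(x^0)+r\in A(x^0+h)$, and that $\|h\|$ and $\varepsilon=\langle r,h\rangle$ are at most $H$, where $H>0$. Then*
$$\|A'(x^0)h\|\le C\big(\|r\|+\varepsilon^{1/2}+\varepsilon^\theta\|h\|^{1-\theta}\big),\tag{4.3}$$
*where $C$ depends only on $L,\kappa,H$.*

*Proof.* We may assume $h\ne0$. Write $f=A(x^0)$ and $t_0=\min\{1,\kappa/H,L\kappa^2/H\}$. For $0<t\le t_0$ and $\|g\|\le\kappa$, put $v=A(x^0+th+g)-f$. Monotonicity gives
$$\langle v,th+g\rangle\ge0,\qquad\langle v-r,g-(1-t)h\rangle\ge0 .$$
Multiply these by $1-t$ and $t$, respectively, and add. The terms $\langle v,h\rangle$ cancel, leaving $\langle tr-v,g\rangle\le t(1-t)\varepsilon$. By the Lipschitz condition,
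$$\langle tr-A(x^0+th)+f,\,g\rangle\le t\varepsilon+L\|g\|^2 .$$
Take the supremum over $\|g\|=\sqrt{t\varepsilon/L}\le\kappa$, or divide by $\|g\|$ and let $\|g\|\to0$ if $\varepsilon=0$. We obtain
$$\|A(x^0+th)-f-tr\|\le2\sqrt{Lt\varepsilon}\qquad(0\le t\le t_0).$$

Now apply (2.2) to $th$, use this bound along the segment from $x^0$ to $x^0+th$, and divide by $t$:
$$\|A'(x^0)h\|\le L\big(\|r\|+2\sqrt{L\varepsilon/t}+t^{k-1}\|h\|^k\big)\qquad(0<t\le t_0).$$
If $\varepsilon=0$, let $t\to0$. Otherwise put $t_1=(\varepsilon\|h\|^{-2k})^{1/(2k-1)}$, so that
$$\sqrt{\varepsilon/t_1}=t_1^{k-1}\|h\|^k=\varepsilon^\theta\|h\|^{1-\theta}.$$
If $t_1\le t_0$, choose $t=t_1$. If $t_1>t_0$, choose $t=t_0$ and use $t_0^{k-1}\|h\|^k\le\sqrt{\varepsilon/t_0}$. ∎

**Theorem 4.5.** *Let (2.1) hold. Let $k>1$, $0<\nu\le1$, and let $I\subset\{0,\dots,N\}$ be nonempty. Assume that:*

(i) *for $i\in I$, the mapping $A_i$ is $k$-regular at $x^0$ with constants $L,\kappa$;*

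(ii) *for some $R>0$ and all $h\in E$,*
$$|\langle J(x^0-x^+),h\rangle|\le R\,\|h\|^{1-\nu}\Big(\sum_{i\in I}\|A_i'(x^0)h\|\Big)^{\nu}.\tag{4.4}$$

*Define $\gamma$ by (1.2) and put $\beta=\gamma/(1-(s-1)\gamma)$. Then for $0<\alpha\le1$ and $0\le\delta\le\alpha$,*
$$\|x_\alpha^\delta-x^0\|\le C\big((\delta/\alpha)^{1/(s-1)}+\alpha^\beta\big),\tag{4.5}$$
*where $C$ depends only on $N,M,s,m(M_1),k,\nu,L,\kappa,R$.*

*If $x^+\notin S$, $K>0$ and $0<p<1$, then (4.1) is solvable for small $\delta$, and*
$$\|x^\delta_{\alpha(\delta)}-x^0\|=O\big(\delta^{\min\{(1-p)/(s-1),\ p\beta\}}\big).\tag{4.6}$$
*For $p=1-(s-1)\gamma$ this is $O(\delta^\gamma)$. The bound (4.6) is uniform when the constants above and $K,p$ are fixed and $d$ is bounded away from zero.*

*Proof.* Use the notation of Lemma 3.3, and put
$$h=x-x^0,\qquad B_i=A_i'(x^0),\qquad Q=\sum_{i\in I}\|B_ih\|.$$
From (3.6), (2.1) and (4.4),
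$$\frac W\alpha+m(M_1)\|h\|^s\le R\|h\|^{1-\nu}Q^\nu+(N+1)\frac\delta\alpha\|h\|+\frac N2\alpha .$$
Define $u>0$ by $u^s=\|h\|^s+W/\alpha+\alpha$. Then $u\le C$ by (3.8), and
$$u^s\le C\big(u^{1-\nu}Q^\nu+(\delta/\alpha)u+\alpha\big).\tag{4.7}$$

Put $w=\alpha u^s$. We have $\varepsilon_i\le W\le w$ and $\alpha^2\le w$. Also $\sqrt w\le Cu$, because $s\ge2$ and $u\le C$. Thus (3.8) gives
$$\|r_i\|+\|x-y_i\|\le C\sqrt w,\qquad\|y_i-x^0\|\le Cu .$$
For $i\in I$, apply Lemma 4.4 to $A_i$ with increment $y_i-x^0$ and residual $r_i$. Since $\|B_i\|\le L$, we get
$$\|B_ih\|\le\|B_i(y_i-x^0)\|+L\|x-y_i\|\le C\big(w^{1/2}+w^\theta u^{1-\theta}\big).$$
Substitution in (4.7) yields
$$u^s\le C\Big(u^{1-\nu}(\alpha u^s)^{\nu/2}+u(\alpha u^{s-1})^{\nu\theta}+\frac\delta\alpha u+\alpha\Big).$$

One of the four terms on the right is at least a fixed multiple of $u^s$. Solving for $u$ in each case gives
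$$u\le C\max\{\alpha^{\beta_1},\ \alpha^{\beta_2},\ (\delta/\alpha)^{1/(s-1)},\ \alpha^{1/s}\},$$
where
$$\beta_1=\frac{\nu}{2s-2+2\nu-s\nu},\qquad\beta_2=\frac{\nu\theta}{(s-1)(1-\nu\theta)} .$$
These are the images of the two entries of (1.2) under the increasing map $t\mapsto t/(1-(s-1)t)$. Hence $\min\{\beta_1,\beta_2\}=\beta$. Moreover $\beta_1\le1/s$, since this is equivalent to $(s-1)(1-\nu)\ge0$. As $\|h\|\le u$, (4.5) follows.

The proof of (4.2) used only Lemma 4.2 and the inequalities $\|x^\delta_{\alpha_\pm}-x^0\|<d/2$. For small $\delta$ these follow from (4.5), with the stated uniformity. Combining (4.2) and (4.5) gives (4.6). For $p=1-(s-1)\gamma$, both exponents in (4.6) equal $\gamma$. ∎

**Remark 4.6.** Condition (4.4) involves only the derivatives at $x^0$. It holds with $\nu=1$ if
$$J(x^0-x^+)=\sum_{i\in I}A_i'(x^0)^*\omega_i,\qquad\omega_i\in E,$$
whatever the size of the $\omega_i$. In a Hilbert space, the moment inequality shows that it holds if $x^0-x^+$ lies in the range of $(\sum_{i\in I}B_i^*B_i)^{\nu/2}$.

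By Lemma 2.3, the regularity and source hypotheses of [13, Theorem 4.4] fall under the case $I=\{0\}$, $\nu=1$, $k=s$. Whenever $I=\{0\}$, the other equations do not affect $x^0$. Indeed, if $f_0\in A_0(z)$, Lemma 4.4 with $r=0$ gives $B_0(z-x^0)=0$. Then (4.4) gives
$$d^2=\langle J(x^0-x^+),z-x^+\rangle\le d\|z-x^+\|.$$
So $x^0$ is already the solution of the first equation nearest to $x^+$. By contrast, Example 3.1 needs both equations, and it satisfies Theorem 4.5 with $I=\{0,1\}$ and $\nu=1$.

The same proof improves the rate of the original method.

**Corollary 4.7.** *Let $A_0,\dots,A_N$ be single-valued and everywhere defined, with $A_0$ monotone and hemicontinuous. Suppose that for $i\ge1$ and some $\lambda_i>0$,*
$$\langle A_i(x)-A_i(y),x-y\rangle\ge\lambda_i\|A_i(x)-A_i(y)\|^2\qquad(x,y\in E).$$
*Assume the hypotheses of Theorem 4.5 with $I=\{0\}$. Then (4.5) holds for the solution of (3.3), for every $\mu\ge0$, with $C$ depending also on the $\lambda_i$.*

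*If $x^+\notin S$, $0<p<1$ and $\alpha(\delta)\in(0,1]$ satisfies (4.1) for that solution, then (4.6) holds. In particular, in [13, Theorem 4.4] the exponent $\mu p/s$ can be replaced by $p/s$, and the cone condition can be replaced by smoothness of $A_0$ of order $s$ near $x^0$.*

*Proof.* Let $x$ solve (3.3). Put $y_0=x$, $r_i=A_i(x)-f_i$ and
$$W=\langle r_0,x-x^0\rangle+\alpha^\mu\sum_{i=1}^N\langle r_i,x-x^0\rangle .$$
Pairing (3.3) with $x-x^0$ gives (3.6). This implies (3.7) and the first two bounds of (3.8), as before. For $i\ge1$ we have $\alpha^\mu\|r_i\|\le\sqrt{W/\lambda_i}$, so (3.3) gives $\|r_0\|\le C(\sqrt W+\alpha)$. These facts, together with $0\le\langle r_0,x-x^0\rangle\le W$, are all that the proof of (4.5) uses when $I=\{0\}$.

Under (4.1), inequality (3.7) gives $K\delta^p\le\alpha d+(3N+2)\delta$. Hence $\alpha\ge c\delta^p$ for small $\delta$. Also $\alpha\to0$. Otherwise, along a subsequence with $\alpha$ bounded below, (4.1) would give $x\to x^+$. Then (3.6) would give $\limsup W\le\limsup\alpha\|x-x^+\|d=0$, so that all $r_i\to0$ by the estimates above, (3.3) and (4.1). By (F2) this would mean $x^+\in S$, a contradiction.

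Now (4.5) gives $x\to x^0$, so $\alpha/\delta^p\to K/d$, and (4.6) follows. For $\nu=1$ and $k=s$ we have $\beta=1/s$. ∎

The best $p$ in Theorem 4.5 depends on $k$ and $\nu$. The balancing principle ([14]; see [12] for monotone equations) avoids this dependence. For $0<\delta\le1$ let
$$\Lambda=\{2^j\delta:j=0,1,\dots\}\cap(0,1],\qquad\psi(\alpha)=\Big(\frac{(2N+1)\delta}{m(3M_1)\,\alpha}\Big)^{1/(s-1)}.$$
Let $\alpha_*$ be the largest $\alpha\in\Lambda$ such that the solutions of (3.5) satisfy
$$\|x_\alpha^\delta-x_{\alpha'}^\delta\|\le4\psi(\alpha')\qquad\text{for all }\alpha'\in\Lambda,\ \alpha'\le\alpha.$$
This rule requires knowledge of $s$, $m$ and the bound $M$.

**Theorem 4.8.** *Under the hypotheses (2.1), (i) and (ii) of Theorem 4.5, $\|x^\delta_{\alpha_*}-x^0\|=O(\delta^\gamma)$.*

*Proof.* Let $\delta\le\alpha\le1$, and mark with a bar the quantities belonging to exact data. Put
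$$\Delta_0=\|x-\bar x\|,\qquad\Delta_i=\|(x-y_i)-(\bar x-\bar y_i)\|\quad(i\ge1).$$
By (3.8), the vectors $x-x^+$, $x-y_i$ and their barred versions have norm at most $3M_1$. Insert the definitions of $v_i,\bar v_i$ in $\sum_i\langle v_i-\bar v_i,y_i-\bar y_i\rangle\ge0$ and use (2.1):
$$m(3M_1)\Big(\alpha\Delta_0^s+\sum_{i=1}^N\Delta_i^s\Big)\le(N+1)\delta\Delta_0+\delta\sum_{i=1}^N\Delta_i .$$
Hence $\max_i\Delta_i\le\psi(\alpha)$. By (4.5) for exact data,
$$\|x_\alpha^\delta-x^0\|\le\psi(\alpha)+C\alpha^\beta.$$

These two terms are equal at $\alpha^\circ=c\,\delta^{1-(s-1)\gamma}$, which lies in $[\delta,1]$ for small $\delta$. Choose $\hat\alpha\in\Lambda\cap(\alpha^\circ/2,\alpha^\circ]$. For $\alpha'\in\Lambda$ with $\alpha'\le\hat\alpha$, the error is at most $2\psi(\alpha')$. Since $\psi$ decreases, $\alpha_*\ge\hat\alpha$. Therefore
$$\|x^\delta_{\alpha_*}-x^0\|\le4\psi(\hat\alpha)+2\psi(\hat\alpha)=O(\delta^\gamma).\qquad∎$$

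## 5. Optimality of the convergence rate

The following lower bound applies to every reconstruction method, including methods that know the mappings completely.

**Theorem 5.1.** *Let $s\ge2$, $k>1$ and $0<\nu\le1$. Let $E=\mathbb R^2$ with the $\ell^s$ norm, and $x^+=(-1,0)$. There exist continuously differentiable monotone mappings $A_0,A_1$, a set $Z\subset E$ and a constant $c>0$ with the following properties.*

(1) *Each $z\in Z$ is the only solution of the system with data $f_i=A_i(z)$, and $1\le\|z-x^+\|\le2$. Hypotheses* (i) *and* (ii) *of Theorem 4.5 hold at $x^0=z$ with $I=\{0,1\}$ and constants independent of $z$.*

(2) *For all small $\delta>0$ and every map $\mathcal R:(E^*)^2\to E$,*
$$\sup\big\{\|\mathcal R(f_0^\delta,f_1^\delta)-z\|:\ z\in Z,\ \|f_i^\delta-A_i(z)\|\le\delta\ (i=0,1)\big\}\ge c\,\delta^\gamma .$$

*Proof.* Put
$$q=1+\frac{s-1}{\nu}\ge2,\qquad b_n=2^{-n},\qquad\sigma_n=b_n^{q-1}\quad(n\ge1).$$
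Then $\sigma_n^\nu=b_n^{s-1}$, and
$$\gamma=\frac1{2q-1}\quad\text{if }k\ge q,\qquad\gamma=\frac{k-1}{(q-1)(2k-1)}\quad\text{if }k<q .$$
We shall choose an even $C^1$ function $T$ with $T'(b_n)=\sigma_n$. Set $\Psi(b)=\int_0^bT'(t)^2\,dt$ and
$$A_0(a,b)=(a+T(b),\Psi(b)),\qquad A_1(a,b)=(a,0),\qquad Z=\{(0,\pm b_n):n\ge1\}.$$

*Monotonicity and uniqueness.* Write $\Delta$ for differences between two points. The Cauchy–Schwarz inequality gives $(\Delta T)^2\le\Delta\Psi\,\Delta b$. The monotonicity pairing of $A_0$ is therefore at least
$$(\Delta a)^2+\Delta a\,\Delta T+(\Delta T)^2\ge0.$$
The mapping $A_1$ is linear and monotone, hence $k$-regular. For the data of $z=(0,\pm b_n)$, the second equation forces $a=0$. The first then forces $b=\pm b_n$, because $\Psi$ is nondecreasing and $\Psi'(\pm b_n)>0$.

*Source condition.* At $z=(0,\pm b_n)$, the vector $J(z-x^+)$ equals $(1,\pm b_n^{s-1})$ times a factor in $(0,1]$. For $h=(h_1,h_2)$,
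$$Q:=\|A_0'(z)h\|+\|A_1'(z)h\|\ge|h_1\pm\sigma_nh_2|+|h_1|\ge\max\{|h_1|,\sigma_n|h_2|\}.$$
Hence
$$|\langle J(z-x^+),h\rangle|\le|h_1|+\sigma_n^\nu|h_2|\le2\|h\|^{1-\nu}Q^\nu .$$

It remains to choose $T$ so that $A_0$ is uniformly $k$-regular on $Z$ and
$$\Psi(b_n)\le c_0b_n^{1/\gamma}.\tag{5.1}$$

*Case $k<q$.* Take $\phi\in C_c^\infty(-1,1)$ with $\phi'(0)=1$. Put $\eta_n=\frac14\sigma_n^{1/(k-1)}\le b_n/4$ and
$$T(b)=\sum_{n\ge1}\sigma_n\eta_n\,\phi\Big(\frac{|b|-b_n}{\eta_n}\Big).$$
The summands have disjoint supports, so $T'(b_n)=\sigma_n$. Also $\sigma_n\eta_n=4^{k-1}\eta_n^k$. With $l=\lceil k\rceil-1$, the derivatives of order $j\le l$ of the $n$th summand are therefore $O(\eta_n^{k-j})$. The $l$th derivatives have uniformly bounded Hölder seminorms of exponent $k-l$.

By disjointness of the supports, $T$ is smooth of order $k$. So is $\Psi$, since $\Psi'=(T')^2$. Lemma 2.3 gives uniform $k$-regularity. Finally,
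$$\Psi(b_n)\le C\sum_{j\ge n}\sigma_j^2\eta_j\le C'\sigma_n^{(2k-1)/(k-1)}=C'b_n^{1/\gamma}.$$

*Case $k\ge q$.* Take $T(b)=|b|^q/q$. Then $\Psi(b_n)=b_n^{2q-1}/(2q-1)$, which is (5.1), and $A_0$ is Lipschitz on bounded sets. We verify (2.2) even without its last term.

Let $z=(0,b)$, and let $g_1,g_2$ be the components of $t\mapsto A_0(z+th)-A_0(z)$ on $[0,1]$. Then
$$g_1''(t)=(q-1)|b+th_2|^{q-2}h_2^2,\qquad g_2'(t)=|b+th_2|^{2q-2}h_2 .$$
The maximum $\xi$ of $|b+th_2|$ on $[0,1]$ is attained at an endpoint, and $|h_2|\le2\xi$. Thus $|b+th_2|\ge\xi/2$ on a subinterval of length $1/4$.

A second difference with step $1/8$ in that subinterval gives $\max g_1''\le2^{q+6}\max|g_1|$. By Taylor's formula,
$$|g_1'(0)|\le|g_1(1)|+\tfrac12\max g_1''\le(1+2^{q+5})\max|g_1| .$$
Since $g_2'$ has constant sign, integration over the same subinterval gives $|g_2'(0)|\le2^{2q}|g_2(1)|$. This proves (2.2) and completes (1).

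*Lower bound.* For small $\delta$, take the least $n$ with $c_0b_n^{1/\gamma}\le\delta$. Then $b_n\ge\frac12(\delta/c_0)^\gamma$. Since $T$ is even and $\Psi$ is odd, (5.1) shows that the data
$$f_0^\delta=(T(b_n),0),\qquad f_1^\delta=0$$
are admissible for both $(0,b_n)$ and $(0,-b_n)$. Any reconstruction from these data is at distance at least $b_n$ from one of the two points. ∎

**Remark 5.2.** For $k\le q$ the mappings above are smooth of order $k$ on bounded sets. If $k\ge q$ and $q$ is an even integer, they are polynomial. For $s=2$, $\nu=1$ and $k\ge2$, the example is
$$A_0(a,b)=(a+b^2/2,\ b^3/3),\qquad A_1(a,b)=(a,0).$$
Thus, in Hilbert spaces under the joint adjoint source condition, Lipschitz derivatives give $\delta^{1/3}$ and no further smoothness improves this order. For derivatives that are Hölder continuous with exponent $\lambda\in(0,1)$, the optimal order is $\delta^{\lambda/(2\lambda+1)}$.

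Theorem 5.1 concerns the worst case under the hypotheses of Theorem 4.5. On smaller classes, other methods can be faster. For example, with a Lipschitz derivative and a small source element, global minimization of the generally nonconvex Tikhonov functional gives $O(\delta^{1/2})$ in Hilbert spaces [9]. For background on the resolvent computations in (3.4) in Hilbert spaces, see [4].
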